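\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}}
\newcommand{\paradot}[1]{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\bL}{\bar\Lambda}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf\Large The Limits of the Loss Rank Criterion for Variable Selection
with Finitely Many Response Values}
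\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The loss rank principle needs only a loss function, and it selects variables
consistently in Gaussian linear regression. We study how far this extends to
responses with finitely many values. Our setting has a fixed number of bounded
covariates, coefficients in a sufficiently large cube, and an analytic loss with
positive second derivative. For binary margin losses, the principle is consistent
for all designs if and only if the loss is a negative log-likelihood up to scale and
shift. On any finite response set, every other loss fails on some design with two
covariates, although the true model lies on the Lasso path; it is enough that the
expected loss is non-constant and somewhere smaller than that of uniform noise.
Squared loss, exponential loss and a binomial deviance all fail. In contrast, the
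likelihood loss is consistent in generalized linear models whose entropy decreases
away from the zero predictor. For least squares with binary responses and
independent centered covariates, the selected model asymptotically keeps at least a
fraction $1/(2\log2)$ of the explained variance, and this constant is sharp. With
uncorrelated covariates no positive fraction is guaranteed.
\end{abstract}

\begin{keywords}
Generalized linear models, inconsistency, large deviations, lasso,
loss rank principle, variable selection
\end{keywords}

\section{Introduction}\label{secIntro}
A convenient way of selecting variables is to let the Lasso \citep{Tibshirani:96}
produce a list of subsets and then to compare them by a model selection criterion.
\cite{Tran:10} derived such a criterion from the {\it loss rank principle} (LoRP) of
\cite{Hutter:07} and \cite{Hutter:10}. LoRP prefers the model which fits the fewest
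fictitious responses as well as it fits the observed one. For real responses and
squared loss, these responses are measured by a regularized volume with a closed
form. Tran showed that the resulting loss rank (LR) criterion agrees with BIC
\citep{Schwarz:78} up to a common term and a bounded remainder. He deduced that it
finds the true model when the number $d$ of covariates is fixed, the errors are
Gaussian, the fits are non-degenerate and the list contains the true model. He also
remarked that normality is inessential, and proposed carrying the approach over to
generalized linear models and to wider frameworks.

There are good reasons to expect a very general extension. The loss rank was first
defined for discrete responses, where it is a count and needs no regularization.
Among the attractions of LoRP listed by \cite{TranHutter:10} are that it needs no
noise model and that any loss can be used. Moreover, for fixed $d$, an empirical loss
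plus a BIC-type penalty is consistent whether or not the loss is a correct
log-likelihood \citep{Sin:96}. However, little is known about the count itself. The
closest work is that of \cite{TranHutter:10}, who relate it to an ideal penalized
criterion in the case of the $0$--$1$ loss. We know of no result on its selection
consistency under the smooth losses with which the Lasso is normally used.

We show that the general extension is false, and we identify the obstacle. Consider
finitely many response values, a fixed number of bounded covariates, coefficients in
a sufficiently large cube, and an analytic loss with positive second derivative.
Unless the loss is a negative log-likelihood up to scale and shift, LoRP is
inconsistent on some design with $d=2$, under a mild condition on the expected loss
(Theorem \ref{thmNeg}). This happens in a correctly specified model whose true subset
lies on the Lasso path. Conversely, Tran's expansion and his consistency theorem do
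hold for the likelihood loss in generalized linear models satisfying an entropy
condition, such as logistic and probit regression (Lemma \ref{lemBIC} and Theorem
\ref{thmPos}). For binary margin losses the two results meet in an exact
characterization (Corollary \ref{corBinary}).

The failure can be costly. Take binary responses, squared loss and a correct linear
model. If the covariates are centered and independent, LoRP can lose a fraction of
the explained variance arbitrarily close to $1-1/(2\log 2)\approx 28\%$, and
asymptotically no more. If they are merely uncorrelated, it can select a model with
$R^2$ near $0$ while the true model has $R^2$ near $1$ (Theorem \ref{thmPrice}).

Some of the ideas have a history. Losses whose exponential has a normalizing constant
free of the prediction were singled out, under the name ``simple'', by
\cite{Grunwald:99} in connection with minimum description length. Our condition is of
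that kind, imposed at a single value of the scale. Lemma \ref{lemBIC} is a relative
of the expansion of normalized maximum likelihood by \cite{Rissanen:96}. We count by
exponential tilting, following \cite{Bahadur:60}, and by the typical-set argument of
information theory \citep{Cover:06}.

Section \ref{secLoRP} defines the discrete loss rank. Section \ref{secMain} states
the results, Section \ref{secEx} works out three examples, and Section \ref{secCon}
lists what remains open. The longer proofs are collected in the appendix.

\section{The loss rank principle for discrete responses}\label{secLoRP}
We observe $(x_i,y_i)\in\R^d\times\Y$, $i=1,\dots,n$, where $\Y$ is finite and has at
least two elements. A loss $\ell(y,\eta)\ge0$ compares a response $y$ with a linear
predictor $\eta$. Primes on $\ell$ denote derivatives in $\eta$. Fix $B>0$. For a
non-empty $S\subseteq\{1,\dots,d\}$, let $\Theta_S$ be the set of
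$\beta\in[-B,B]^d$ which vanish outside $S$. For a fictitious response
$\by'\in\Y^n$ put
\[
\Lambda(\by',\beta)=\sum_{i=1}^n\ell(y_i',x_i^\top\beta),\qquad
L_S(\by')=\min_{\beta\in\Theta_S}\Lambda(\by',\beta).
\]
The loss rank of \cite{Hutter:07} at level $L$, and its logarithm at the observed
response $\by$, are
\begin{equation}\label{defLR}
\Rank_S(L)=\#\{\by'\in\Y^n:L_S(\by')\le L\},\qquad
\LR_S=\log\Rank_S(L_S(\by)).
\end{equation}
Thus $e^{\LR_S}/|\Y|^n$ is the exact $p$-value of the fit of $S$ under uniformly
random responses.

Let $S_\lambda$ be the support of the minimizer of
$\Lambda(\by,\beta)+\lambda\|\beta\|_1$ over $[-B,B]^d$. As in \cite{Tran:10}, the
Lasso serves only to propose subsets. The selected model $\hat S$ minimizes $\LR_S$
over the non-empty sets $S_\lambda$, $\lambda\ge0$, with ties broken arbitrarily. Our
conclusions also hold if all non-empty subsets are compared.

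The behavior of \eqref{defLR} is governed by
\[
\psi(t,\eta)=\log\sum_{y\in\Y}e^{-t\ell(y,\eta)},\qquad t\ge0.
\]
We call $\ell$ a {\it likelihood loss} if $\psi(t,\cdot)$ is constant for some $t>0$.
Equivalently, a positive multiple of $\ell$, plus a constant, is the negative
log-likelihood of a family of distributions on $\Y$. Such a change of scale and
origin does not alter $\LR_S$. When $\Y=\R$ and the sum becomes an integral, squared
loss has this property by translation invariance. The distinction therefore does not
arise in the setting of \cite{Tran:10}.

\section{Consistency of the LR criterion}\label{secMain}
Let $\{P_\eta:\eta\in J\}$ be a family of distributions on $\Y$, where $J$ is an open
interval. The observations are independent copies of $(x,y)$, where
$x^\top\beta^*\in J$ w.p.1 and $y$ given $x$ has distribution $P_{x^\top\beta^*}$.
The true model $S_T$ is the support of $\beta^*$. Write
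$\bL(\beta)=E\ell(y,x^\top\beta)$, and let $\beta_S$ minimize $\bL$ over $\Theta_S$.
Three assumptions will be used.
\begin{itemize}
\item[(A1)] The functions $\ell(y,\cdot)$, $y\in\Y$, are real analytic on $\R$ and
pairwise distinct, with $\ell''>0$. The probabilities $P_\eta(y)$ are positive and
continuous in $\eta$, and $\sum_yP_\eta(y)\ell'(y,\eta)=0$ for $\eta\in J$.
\item[(A2)] The dimension $d$ is fixed, $x$ is bounded, $Exx^\top$ is positive
definite, $\beta^*\ne0$, and every $\beta_S$ lies in $(-B,B)^d$.
\item[(A3)] $\PP(S_{\lambda_n}=S_T)\to1$ for some deterministic sequence $\lambda_n$.
\end{itemize}

\paradot{Comments}
The last part of (A1) says that the loss estimates the right parameter. For squared
loss it means $E(y|x)=x^\top\beta^*$. It makes $\beta^*$ the minimizer of the strictly
convex function $\bL$. Hence $\bL$ tends to infinity with $\|\beta\|$, and the last
part of (A2) holds for all large $B$. Assumption (A3) corresponds to Tran's condition
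that the regularization procedure is itself consistent.

We also need the expected loss, and the best expected loss against uniform noise:
\[
r(\eta)=\sum_yP_\eta(y)\ell(y,\eta),\qquad
r_u=\inf_{\eta\in\R}\frac1{|\Y|}\sum_y\ell(y,\eta).
\]

\subsection{Likelihood losses}
We begin with generalized linear models fitted by maximum likelihood.
\begin{itemize}
\item[(G)] $\Y\subset\R$, $J=\R$, $P_\eta(y)\propto a(y)e^{\theta(\eta)y}$ with
$\theta'>0$, and $\ell(y,\eta)=-\log P_\eta(y)$. The entropy $r(\eta)$ satisfies
$\eta r'(\eta)<0$ for $\eta\ne0$.
\end{itemize}
Binary logistic and probit regression satisfy (A1) and (G). Although the count has
no closed form, it can be determined up to a bounded factor.

\begin{lemma}\label{lemBIC}
Under (A1), (A2) and (G), every $S\supseteq S_T$ satisfies, w.p.1,
\begin{equation}\label{eqBIC}
\LR_S=L_S(\by)+\frac{|S|}2\log n-\log n+O(1).
\end{equation}
\end{lemma}

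\begin{theorem}[Consistency for generalized linear models]\label{thmPos}
Under (A1), (A2) and (G), with probability tending to one, $\LR_{S_T}<\LR_S$ for
every non-empty $S\ne S_T$. If (A3) also holds, then $\PP(\hat S=S_T)\to1$.
\end{theorem}

Lemma \ref{lemBIC} rules out overfitted models. For an underfitted model, we perturb
the true distribution so that its entropy increases while its loss under that model
decreases. The rank of such a model then exceeds that of the true model by an
exponential factor.

\subsection{All other losses}
The next theorem is our main result.

\begin{theorem}[Inconsistency of the LR criterion]\label{thmNeg}
Assume (A1), and suppose that $\ell$ is not a likelihood loss. There is a finite set
$\cE$, depending only on $\ell$, with the following property. Suppose that
\begin{equation}\label{level}
r(\eta_*)<r_u\quad\text{and}\quad r(\eta_*)\notin\cE
\qquad\text{for some }\eta_*\in J\setminus\{0\}.
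\end{equation}
Then for every $B>|\eta_*|$ there are a distribution of $x\in\R^2$ and a vector
$\beta^*$, satisfying (A2) and (A3), for which one of the following holds.
\begin{itemize}
\item[(i)] $S_T=\{1,2\}$. For some $c>0$, w.p.1 for all large $n$, the model $\{1\}$
is on the Lasso path and $\LR_{\{1\}}\le\LR_{S_T}-cn$.
\item[(ii)] $S_T=\{1\}$. The probability that $\{1,2\}$ is on the Lasso path and
$\LR_{\{1,2\}}<\LR_{S_T}$ has a positive lower limit.
\end{itemize}
In particular, $\limsup_n\PP(\hat S=S_T)<1$. If $\ell(y,0)$ is the same for all $y$,
then $\cE$ consists of this one value and (i) holds.
\end{theorem}

Since $r$ is continuous, \eqref{level} holds whenever $r$ is non-constant and
$\inf r<r_u$.

The reason for the failure is that most of the fictitious responses counted in
\eqref{defLR} need not resemble the data. Their fitted predictors tend to lie where
$\psi(t,\cdot)$ is large, for a value of $t$ set by the level of the loss. If a new
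covariate gives access to larger values of $\psi$, its penalty is of order $n$, and
a small fixed coefficient is missed. If the smaller model already sits at a
non-degenerate maximum of $\psi$, the penalty can stay bounded, and noise is
admitted. In Lemma \ref{lemBIC}, by contrast, $\psi(1,\cdot)$ is flat. A whole
hypersurface of coefficients contributes, and each additional dimension multiplies
the count by about $\sqrt n$.

For binary classification the results give a complete answer within our setting. Let
$\Y=\{-1,1\}$ and $\ell(y,\eta)=\varphi(y\eta)$, where $\varphi\ge0$ is analytic,
$\varphi''>0$ and $\varphi'(0)<0$. The last inequality is the calibration condition
of \cite{Bartlett:06}. Then (A1) holds for the family which $\varphi$ estimates:
\[
P_\eta(1)=\frac{\varphi'(-\eta)}{\varphi'(\eta)+\varphi'(-\eta)},\qquad
J=\{\eta:\varphi'(|\eta|)<0\}.
\]

\begin{corollary}\label{corBinary}
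Fix such a margin loss and $B>0$. Then $\PP(\hat S=S_T)\to1$ whenever (A2) and (A3)
hold if and only if $\ell$ is a likelihood loss. If it is not, then
$\PP(\hat S=S_T)\to0$ in some example with $d=2$ satisfying (A2) and (A3).
\end{corollary}
\begin{proof}
We have $r(\eta)<\varphi(0)=r_u$ for $\eta\ne0$, and $\cE=\{\varphi(0)\}$. So Theorem
\ref{thmNeg}(i) applies if $\ell$ is not a likelihood loss. Otherwise we may assume
that $F=e^{-\varphi}$ satisfies $F(\eta)+F(-\eta)=1$. Differentiation gives
$\varphi'(\eta)F(\eta)=\varphi'(-\eta)F(-\eta)$. As $\varphi'<0$ on $(-\infty,0]$, it
follows that $\varphi'<0$ everywhere, $J=\R$ and $P_\eta(1)=F(\eta)$. Since $F'>0$
and $F(0)=1/2$, (G) holds and Theorem \ref{thmPos} applies.
\end{proof}

The discrete definition in Section 2 of \cite{Tran:10} uses squared loss. It fails on
every finite response set, and the cube plays no part in this.

\begin{corollary}\label{corLS}
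For every finite $\Y\subset\R$ with $|\Y|\ge2$, there is a linear model
$E(y|x)=x^\top\beta^*$ with two bounded covariates in which (A3) holds but
$\limsup_n\PP(\hat S=S_T)<1$ under squared loss with unconstrained coefficients.
\end{corollary}

\subsection{The price of least squares}
We now measure the damage. Let $\Y=\{-1,1\}$ and $\ell(y,\eta)=(y-\eta)^2$. Suppose
that $d$ is fixed, $x$ is bounded, $\beta^*\neq0$, and
\begin{equation}\label{ortho}
Ex=0,\qquad Exx^\top=I_d,\qquad E(y|x)=x^\top\beta^*\in(-1,1).
\end{equation}
Take $B=2$. Every least squares or Lasso fit has Euclidean norm at most $\sqrt n$, so
the constraint is inactive for large $n$. Model $S$ explains the fraction
$R_S^2=\sum_{j\in S}(\beta_j^*)^2$ of the variance of $y$.

\begin{theorem}[Sharp bounds on the explained variance]\label{thmPrice}
In this setting (A3) holds, and the following conclusions hold w.p.1 for all large
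$n$.
\begin{itemize}
\item[(a)] If the coordinates of $x$ are independent, then
$R^2_{\hat S}\ge R^2_{S_T}/(2\log2)$.
\item[(b)] For every $\epsilon>0$ there is an example with two independent covariates
in which $R^2_{\hat S}\le\{1/(2\log2)+\epsilon\}R^2_{S_T}$.
\item[(c)] For every $\epsilon\in(0,1)$ there is an example satisfying \eqref{ortho}
in which $R^2_{S_T}>1-\epsilon$ and $R^2_{\hat S}<\epsilon$.
\end{itemize}
\end{theorem}

The loss rank rewards information about $y$, whereas least squares rewards explained
variance. A binary response with mean $m$ carries between $m^2/2$ and $m^2\log2$ of
information, and the ratio of these bounds is the constant in (a). In (c), one
covariate equals a multiple of the true log-odds outside a rare event, and that event
carries most of its variance.

\section{Examples}\label{secEx}
The designs in Theorem \ref{thmNeg} depend on the loss. The first two examples show
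that both kinds of failure also occur in balanced two-level designs. We write $H$ for
entropy, and $H(p)$ for that of a Bernoulli distribution.

\paradot{Example 1: squared loss overfits}
Let $x$ consist of two independent random signs, let $y\in\{-1,1\}$, and let
$E(y|x)=x^\top\beta^*$ with $\beta^*=(b,0)$ for any $0<b<1$. Take $B=2$. Here
\[
\psi(t,\eta)=\log\{2\cosh(2t\eta)\}-t(1+\eta^2).
\]
For $t=\artanh(b)/(2b)$, the derivative $2t\{\tanh(2t\eta)-\eta\}$ shows that
$\psi(t,\cdot)$ is maximized exactly at $\pm b$, with negative second derivative. At
these two points $e^{-t\ell(\cdot,\eta)}$ is proportional to $P_\eta$. Each predictor
is $\pm(\beta_1+\beta_2)$ or $\pm(\beta_1-\beta_2)$. Hence Lemma \ref{lemOver} of the
appendix applies with $\beta^0=\beta^*$ and $\cM=\{(\pm b,0),(0,\pm b)\}$. The
overfitted model beats the true one with probability bounded away from zero as
$n\to\infty$.

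\paradot{Example 2: exponential loss underfits}
The loss $e^{-y\eta}$ estimates half the log-odds \citep{Friedman:00}, so its family
is the logistic one. Its smallest expected value at success probability $p$ is
$G(p)=2\sqrt{p(1-p)}$. Let $x=(1,\zeta)$, where the random sign $\zeta$ labels two
groups with success probabilities $0.9$ and $0.8$. Take any $B\ge2$. Then
$L_{\{1\}}(\by)/n\to G(0.85)$ and $L_{\{1,2\}}(\by)/n\to0.7$. A fictitious response
with a proportion $p$ of successes has $L_{\{1\}}\ge nG(p)$, so
\[
\limsup_n\LR_{\{1\}}/n\le H(0.85)<0.423.
\]
Fictitious responses with success probabilities $0.96$ and $0.5$ in the two groups
have expected loss $\{G(0.96)+1\}/2<0.696$ in the full model. Lemma \ref{lemRank}(b)
gives
\[
\liminf_n\LR_{\{1,2\}}/n\ge\{H(0.96)+\log2\}/2>0.430.
\]
Both models are on the path by Lemma \ref{lemPath}. So for all large $n$, LoRP prefers
to pool a group with 90\% successes and a group with 80\%. With the logistic loss it
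separates them, by Theorem \ref{thmPos}.

\paradot{Example 3: deviance versus likelihood}
Let $y$ be binomial with two trials and $p=1/(1+e^{-\eta})$. The entropy is
$2H(p)-2p(1-p)\log2$. Its derivative in $p$ is $-2\eta+2(2p-1)\log2$, which has the
sign of $-\eta$ because $|\eta|\ge2|2p-1|$. Hence the negative log-likelihood
satisfies (A1) and (G), and LoRP is consistent.

Half the deviance is obtained by subtracting $\log2$ from this loss when $y=1$. For
the new loss,
\[
e^{\psi(t,\eta)}=(1-p)^{2t}+\{4p(1-p)\}^t+p^{2t},
\]
which exceeds $1$ at $\eta=0$ and tends to $1$ as $\eta\to\infty$. It is therefore not
a likelihood loss. Also $r>0$, $r_u>0$ and $r(\eta)\to0$, so Theorem \ref{thmNeg}
applies for all large $B$. The two losses have the same estimates, the same Lasso
path and the same BIC differences, but only one of them makes LoRP consistent.

\section{Conclusions and outlook}\label{secCon}
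The consistency theorem of \cite{Tran:10} extends to the generalized linear models in
(G). Under (A1) and \eqref{level}, it extends to no loss on a finite response set
other than a likelihood loss. So although LoRP can be defined without a noise model,
in this setting its consistency requires the loss to define one. These conclusions
concern the count \eqref{defLR}, and do not conflict with Tran's theorem on the volume
criterion.

For three or more response values we have not classified the likelihood losses
outside (G), nor treated the families for which \eqref{level} fails. Other open
questions are the removal of the cube from Theorem \ref{thmPos}, non-smooth losses,
and unbounded counts as in Poisson regression.

\section*{Appendix}
``Eventually'' means w.p.1 for all large $n$. Positive constants $c,C$ may change from
line to line and do not depend on $n,L,\beta$ or $\by'$. We use repeatedly that sample
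averages of a continuous function of $(x_i,y_i,\beta)$ converge w.p.1, uniformly over
bounded sets of $\beta$. In particular, $L_S(\by)/n\to\bL(\beta_S)$. For
$S\supseteq S_T$, the usual Taylor expansion of an M-estimator at an interior minimum
\citep[Chapter 5]{Vaart:98} gives
\begin{equation}\label{wilks}
L_S(\by)=\Lambda(\by,\beta^*)-\tfrac12T_S^\top\Gamma_{SS}^{-1}T_S+o_{\PP}(1),
\end{equation}
where $T=n^{-1/2}\nabla\Lambda(\by,\beta^*)$ is centered and asymptotically normal,
and $\Gamma=\nabla^2\bL(\beta^*)$.

Let $q_{t,\eta}(y)=e^{-t\ell(y,\eta)-\psi(t,\eta)}$. Under this distribution the loss
has mean $-\partial_t\psi$ and variance $\partial_t^2\psi$, and the entropy is
$\psi-t\partial_t\psi$. Given the covariates, let $Q_{t,\beta}$ be the product of the
$q_{t,x_i^\top\beta}$. Let $\mu=\mu(t,\beta)$ and $\sigma^2=\sigma^2(t,\beta)$ be the
mean and variance of $\Lambda=\Lambda(\by',\beta)$ under $Q_{t,\beta}$, and put
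\[
\Psi=\Psi(t,\beta)=\sum_i\psi(t,x_i^\top\beta),\qquad
N(\beta,L)=\#\{\by':\Lambda(\by',\beta)\le L\}.
\]
For every $t\ge0$,
\begin{equation}\label{tilt}
N(\beta,L)=e^{tL+\Psi}\,E_{Q_{t,\beta}}\big[e^{-t(L-\Lambda)};\ \Lambda\le L\big]
\le e^{tL+\Psi}.
\end{equation}

\begin{lemma}\label{lemCount}
Fix $t,c_0,\delta>0$. For large $n$, uniformly over $\beta\in[-B,B]^d$ and $L$:
\begin{itemize}
\item[(a)] If $\sigma^2\ge c_0n$, then
$N(\beta,L)\le Cn^{-1/2}e^{tL+\Psi}(1+|L-\mu|/\sqrt n)^{-3}$.
\item[(b)] There is a constant $\omega$ such that, if $\sigma^2\ge c_0n$ and
$|L-\mu|\le\sqrt n$, then $Q_{t,\beta}(L-\omega<\Lambda\le L)\ge n^{-1/2}$ and
$N(\beta,L)\ge cn^{-1/2}e^{tL+\Psi}$.
\item[(c)] If $|L-\mu|\ge\delta n$, then $N(\beta,L)\le e^{tL+\Psi-cn}$.
\end{itemize}
\end{lemma}
\begin{proof}
The non-uniform Berry--Esseen inequality of \cite{Bikelis:66} states that independent
centered variables $\xi_i$ with total variance $\sigma^2$ satisfy
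\[
\Big|\PP\Big(\sum_i\xi_i\le\sigma z\Big)-\Phi(z)\Big|
\le\frac{C\sum_iE|\xi_i|^3}{\sigma^3(1+|z|)^3},
\]
where $\Phi$ is the standard normal distribution function and $C$ is absolute. Our
summands are bounded. So if $\sigma^2\ge c_0n$, then for all $u$,
\[
Q_{t,\beta}(u-1<\Lambda\le u)\le Cn^{-1/2}(1+|u-\mu|/\sqrt n)^{-3}.
\]
Apply this in \eqref{tilt} with $u=L-j$, $j\ge0$. Part (a) follows because
$1+|L-\mu|/\sqrt n\le(1+j)(1+|u-\mu|/\sqrt n)$ and $\sum_j(1+j)^3e^{-tj}<\infty$.

In (b), the normal probability of the window is at least $c\omega n^{-1/2}$ once
$n\ge\omega^2$, and the error is at most $Cn^{-1/2}$, with $c,C$ free of $\omega$.
Choose $\omega$ large and use \eqref{tilt}. In (c), the expectation in \eqref{tilt} is
at most $e^{-t\delta n/2}+Q_{t,\beta}(|\Lambda-\mu|\ge\delta n/2)$, and Hoeffding's
inequality applies.
\end{proof}

\begin{lemma}\label{lemRank}
(a) Let $\mathcal G_S$ consist of the $O(n^{|S|/2})$ points of $\Theta_S$ whose
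coordinates are integer multiples of $B/\lceil\sqrt n\rceil$. Then
\[
\max_{\beta\in\Theta_S}N(\beta,L)\le\Rank_S(L)
\le\sum_{\beta\in\mathcal G_S}N(\beta,L+C).
\]
(b) Let $q(\cdot|x)$ be a conditional distribution on $\Y$ with
$E\sum_yq(y|x)\ell(y,x^\top\beta)<v$ for some $\beta\in\Theta_S$. Then w.p.1,
$\liminf_nn^{-1}\log\Rank_S(nv)\ge EH(q(\cdot|x))$.
\end{lemma}
\begin{proof}
(a) The first inequality is immediate. For the second, round the minimizer of
$\Lambda(\by',\cdot)$ over $\Theta_S$ to a nearest grid point. Coordinates equal to
$\pm B$ do not move, and the gradient vanishes in the other coordinates of $S$. The
Hessian is $O(n)$, so the loss increases by at most $C$.

(b) Draw the $y_i'$ independently from $q(\cdot|x_i)$, and fix $\delta>0$. The losses
and the variables $\log q(y_i'|x_i)$ have bounded variances. By Chebyshev's
inequality, eventually at least half of the probability is carried by vectors with
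$\Lambda(\by',\beta)\le nv$ and
$\prod_iq(y_i'|x_i)\le\exp\{-nEH(q(\cdot|x))+n\delta\}$. There are at least
$\frac12\exp\{nEH(q(\cdot|x))-n\delta\}$ such vectors.
\end{proof}

\begin{lemma}\label{lemPath}
Assume (A1) and (A2). Let $\beta(\kappa)$ minimize $\bL(\beta)+\kappa\|\beta\|_1$ over
the cube, and let $S$ be its support. If $|\partial_j\bL(\beta(\kappa))|<\kappa$ for
all $j\notin S$, then $S_{\kappa n}=S$ eventually. In particular, this holds with
$S=\{1\}$ for some $\kappa$ if $|\partial_1\bL(0)|>\max_{j\ge2}|\partial_j\bL(0)|$.
\end{lemma}
\begin{proof}
The Lasso estimate at $\lambda=\kappa n$ converges to $\beta(\kappa)$, and the gradient
of $\Lambda/n$ there converges to $\nabla\bL(\beta(\kappa))$. At a non-zero coordinate
the partial derivative has modulus at least $\kappa$. This proves the first claim.
For $\kappa$ slightly below $|\partial_1\bL(0)|$, the vector $\beta(\kappa)$ is non-zero
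and close to $0$. Then $|\partial_j\bL(\beta(\kappa))|<\kappa$ for $j\ge2$, so its
support is $\{1\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemBIC}]
Take $t=1$, so that $\Psi=0$ and $\mu(\beta)=\sum_ir(x_i^\top\beta)$. Put $k=|S|$,
$\bar r(\beta)=Er(x^\top\beta)$ and $v=\bar r(\beta^*)=\bL(\beta^*)$. By (G) we have
$v<r(0)$. Let $\delta=(r(0)-v)/4$, and choose $\rho>0$ such that $\bar r>v+3\delta$ on
$\|\beta\|\le\rho$.

For $\eta\ne0$ the distribution $P_\eta$ is not uniform, since its entropy is below
$r(0)$. Its loss therefore has positive variance. Also
$\beta^\top\nabla\bar r(\beta)<0$ for $\beta\ne0$. Hence eventually, on the shell
$\rho/2\le\|\beta\|\le2B\sqrt d$,
\begin{equation}\label{shell}
\sigma^2(\beta)\ge cn,\qquad \beta^\top\nabla\mu(\beta)\le-cn,\qquad
\|\nabla\mu(\beta)\|\le Cn.
\end{equation}
All integrals and volumes below are $k$-dimensional.

\paradot{Upper bound}
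Let $L\le n(v+\delta)$ and use Lemma \ref{lemRank}(a). By Lemma \ref{lemCount}(c), the
grid points with $\|\beta\|\le\rho$ contribute at most $Cn^{k/2}e^{L-cn}$. By Lemma
\ref{lemCount}(a), the others contribute at most
\[
Cn^{-1/2}e^L\sum_\beta(1+|L-\mu(\beta)|/\sqrt n)^{-3}.
\]
By \eqref{shell}, the summand changes by a bounded factor over a grid cell. So the sum
is at most $Cn^{k/2}$ times the integral of the summand over the shell. Along each ray
$\mu$ decreases at a rate of at least $cn$, so this integral is $O(n^{-1/2})$.
Therefore
\begin{equation}\label{upper}
\Rank_S(L)\le Cn^{k/2-1}e^L\qquad\text{for all }L\le n(v+\delta).
\end{equation}

\paradot{Lower bound}
The point $\beta^*$ lies in the relative interior of $\Theta_S$, and
$\|\beta^*\|>\rho$. Choose small $\tau>0$ and $\delta'\in(0,\delta)$ such that
\[
\bar r((1+\tau)\beta)<v-2\delta',\qquad \bar r((1-\tau)\beta)>v+2\delta'
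\]
for all $\beta$ near $\beta^*$. Eventually, for every $L$ with $|L/n-v|\le\delta'$, each
of these radial segments contains a point where $\mu=L$. By \eqref{shell}, the part of
$\Theta_S$ in the shell on which $|\mu-L|\le\sqrt n$ then has volume at least
$cn^{-1/2}$. Since $Q_{1,\beta}(\by')=e^{-\Lambda(\by',\beta)}$, Lemma \ref{lemCount}(b)
gives
\[
\frac cn\le\int_{\Theta_S}Q_{1,\beta}(L-\omega<\Lambda\le L)\,d\beta
\le e^{\omega-L}\sum_{\by'}\mathrm{Vol}\{\beta\in\Theta_S:\Lambda(\by',\beta)\le L\}.
\]
Eventually the Hessian of $\Lambda(\by',\cdot)$ is at least $cnI_d$ on the cube, for
all $\by'$. Each volume is thus at most $Cn^{-k/2}(L-L_S(\by'))_+^{k/2}$. Group the
$\by'$ by the integer part of $L-L_S(\by')$. For every integer $K\geq1$ we obtain
\[
cn^{k/2-1}e^L\le\sum_{\by'}(L-L_S(\by'))_+^{k/2}
\le K^{k/2}\Rank_S(L)+\sum_{j\ge K}(j+1)^{k/2}\Rank_S(L-j).
\]
By \eqref{upper}, the last sum is at most half of the left side if $K$ is a large
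enough constant. Hence $\Rank_S(L)\ge cn^{k/2-1}e^L$. Both bounds are uniform in $L$,
and $L_S(\by)/n\to v$. This proves \eqref{eqBIC}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmPos}]
We keep the notation of the last proof and treat each of the finitely many $S$
separately.

\paradot{No overestimation}
If $S\supsetneq S_T$, then \eqref{eqBIC} and \eqref{wilks} give
$\LR_S-\LR_{S_T}=\frac12(|S|-|S_T|)\log n+O_\PP(1)$.

\paradot{No underestimation}
Let $S\not\supseteq S_T$. Then $L_S(\by)/n\to v_S:=\bL(\beta_S)>v$, while
$\LR_{S_T}/n\to v$. By Lemma \ref{lemRank}(b), it suffices to find a conditional
distribution $q$ with mean entropy above $v$ and with mean loss below $v_S$ at some
point of $\Theta_S$.

Let $\ell_*(x,y)$ and $\ell_S(x,y)$ be $\ell(y,x^\top\beta^*)$ and
$\ell(y,x^\top\beta_S)$ minus their unweighted averages over $y$. Use the inner product
$\langle f,g\rangle=E\sum_yf(x,y)g(x,y)$. Since $P_\eta$ is not uniform for $\eta\ne0$,
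we have $\ell_*\ne0$. If $\ell_S=0$, then $\beta_S=0$ and $P_0$ is uniform, so
$v_S=r(0)$. In that case take $q=P_{x^\top\beta}$ for a small non-zero
$\beta\in\Theta_S$. Its mean entropy and its mean loss at $\beta$ both equal
$\bar r(\beta)\in(v,v_S)$.

Now let $\ell_S\ne0$, and put $g=\ell_*/\|\ell_*\|-\ell_S/\|\ell_S\|$. For small
$\epsilon>0$, $q=P_{x^\top\beta^*}+\epsilon g$ is a conditional distribution. Its mean
entropy is $v+\epsilon\langle g,\ell_*\rangle+O(\epsilon^2)$, and its mean loss at
$\beta_S$ is $v_S+\epsilon\langle g,\ell_S\rangle$. By the Cauchy--Schwarz inequality,
$q$ has the required properties unless $\ell_*=t\ell_S$ for some $t>0$.

Suppose that $\ell_*=t\ell_S$. Then $t\ne1$, because $\theta$ is injective and
$\beta_S\ne\beta^*$. The identity shows that $(t-1)\log a(y)$ is affine in $y$. After
adding a constant to $\theta$ we may therefore take $a=1$, and then
$\theta(x^\top\beta^*)=t\theta(x^\top\beta_S)$. Put
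$A(\theta)=\log\sum_ye^{\theta y}$. We have $r'=-\theta\theta'A''(\theta)$, so
$\theta(\eta)$ has the sign of $\eta$ by (G). As $\beta_S$ is an interior minimizer,
with $\eta=x^\top\beta_S$,
\[
0=\beta_S^\top\nabla\bL(\beta_S)
=E\big[\eta\,\theta'(\eta)\{A'(\theta(\eta))-A'(t\theta(\eta))\}\big].
\]
The integrand has the sign of $1-t$ whenever $\eta\ne0$. Hence $\beta_S=0$ and
$\ell_S=0$, a contradiction.
\end{proof}

The next lemma isolates the case of a bounded penalty.

\begin{lemma}\label{lemOver}
Assume (A1) and (A2) with $x=(U,\zeta U)$ and $\beta^*=(\eta_*,0)$, where $\zeta$ is a
uniform random sign independent of $U$, and $E[U^2\ell'(y,\eta_*U)^2]>0$. Suppose that
$t>0$, a finite set $\cM\subset\Theta_{\{1,2\}}$ and a point
$\beta^0\in\cM\cap\Theta_{\{1\}}$ satisfy
\[
-E\,\partial_t\psi(t,x^\top\beta^0)=\bL(\beta^*),\qquad
E\,\partial_t^2\psi(t,x^\top\beta)>0\quad\text{for }\beta\in\cM,
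\]
and that eventually
\begin{equation}\label{peak}
\Psi(t,\beta)\le\Psi(t,\beta^0)-cn\dist(\beta,\cM)^2
\qquad\text{for all }\beta\in\Theta_{\{1,2\}}.
\end{equation}
Then (A3) and conclusion (ii) of Theorem \ref{thmNeg} hold.
\end{lemma}
\begin{proof}
Write $\Psi^0=\Psi(t,\beta^0)$ and $\mu^0=\mu(t,\beta^0)$. Eventually $\sigma^2\ge cn$
on a fixed neighborhood of $\cM$. In Lemma \ref{lemRank}(a), use Lemma
\ref{lemCount}(a) inside this neighborhood and \eqref{tilt} outside it. The sum of
$\exp\{-cn\dist(\beta,\cM)^2\}$ over the grid is bounded, and its part outside the
neighborhood is exponentially small. So \eqref{peak} gives
\[
\Rank_{\{1,2\}}(L)\le Cn^{-1/2}e^{tL+\Psi^0}\qquad\text{for all }L.
\]
Lemma \ref{lemCount}(b) gives $\Rank_{\{1\}}(L)\ge cn^{-1/2}e^{tL+\Psi^0}$ when
$|L-\mu^0|\le\sqrt n$. Consequently
\begin{equation}\label{bounded}
\LR_{\{1,2\}}-\LR_{\{1\}}\le C-t\{L_{\{1\}}(\by)-L_{\{1,2\}}(\by)\}
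\quad\text{if }|L_{\{1\}}(\by)-\mu^0|\le\sqrt n.
\end{equation}

In \eqref{wilks} we have $\Gamma=hI_2$ with $h>0$. Thus
\[
L_{\{1\}}(\by)-L_{\{1,2\}}(\by)=\frac{T_2^2}{2h}+o_\PP(1),\qquad
\frac{L_{\{1\}}(\by)-\mu^0}{\sqrt n}=V_n+o_\PP(1),
\]
where $T_2=n^{-1/2}\sum_i\zeta_iU_i\ell'(y_i,\eta_*U_i)$ and
$V_n=n^{-1/2}\{\Lambda(\by,\beta^*)-\mu^0\}$. The summands of $V_n$ are centered
functions of $(U_i,y_i)$, and $\zeta_i$ is independent of $(U_i,y_i)$. Hence
$(V_n,T_2)$ converges to a pair $(V,W)$ of independent centered normal variables, with
$W$ non-degenerate. By \eqref{bounded},
\[
\liminf_n\PP(\LR_{\{1,2\}}<\LR_{\{1\}})\ge\PP(|V|<1)\,\PP(tW^2>2hC)>0.
\]

Since $\Rank_{\{1,2\}}(L)\ge\Rank_{\{1\}}(L)$ for all $L$, this event forces
$L_{\{1,2\}}(\by)<L_{\{1\}}(\by)$. The second coordinate of the estimate at $\lambda=0$
is then non-zero, and the first tends to $\eta_*\ne0$. This proves (ii). Finally,
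$\partial_2\bL(0)=0$ by symmetry. Also $\partial_1\bL(0)\ne0$, because $0$ does not
minimize $\bL$. Lemma \ref{lemPath} gives (A3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmNeg}]
The function
\[
t^{-1}\,\partial_\eta^2e^{\psi(t,\eta)}\big|_{\eta=0}
=\sum_y\{t\ell'(y,0)^2-\ell''(y,0)\}e^{-t\ell(y,0)}
\]
is a real exponential polynomial in $t$ which is negative at $t=0$. Its set
$\mathcal T$ of positive zeros is therefore finite. Define
\[
\cE=\{\min_y\ell(y,0)\}\cup\{-\partial_t\psi(t,0):t\in\mathcal T\}.
\]
Let $U$ be uniform on $[1-\delta,1]$. Choose $\delta<1/2$ so small that
$\eta_*[1-\delta,1]\subset J$ and that $v:=Er(\eta_*U)$ satisfies $v<r_u$ and
$v\notin\cE$. The first covariate will be $U$.

\paradot{The exponent of the smaller model}
For $|b|\le B$ put
\[
f(t,b)=tv+E\psi(t,bU),\qquad \phi(b)=\inf_{t\ge0}f(t,b).
\]
The function $\phi$ is upper semicontinuous, so it attains its maximum $\phi^*$ at
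some $b_0$. Non-negativity of the Kullback--Leibler divergence gives
$H(P_\eta)\le tr(\eta)+\psi(t,\eta)$. Hence
$\phi^*\ge\phi(\eta_*)\ge EH(P_{\eta_*U})>0$.

We claim that $f(\cdot,b_0)$ is minimized at some $t_0\in(0,\infty)$. Its derivative
at $0$ is at most $v-r_u<0$. Let $v_0=E\min_y\ell(y,b_0U)$, and let $\nu(U)$ be the
number of $y$ attaining this minimum. Then $f(t,b_0)-t(v-v_0)\to E\log\nu(U)$ as
$t\to\infty$. If $v<v_0$, then $\phi^*=-\infty$, which is impossible. If $v=v_0$, then
$b_0\ne0$ because $v\notin\cE$. Distinct analytic functions agree only on a discrete
set, so $\nu(U)=1$ w.p.1 and $\phi^*\le0$, which is again impossible. Thus $v>v_0$ and
$f(t,b_0)\to\infty$, proving the claim. We obtain
\begin{equation}\label{saddle}
-E\,\partial_t\psi(t_0,b_0U)=v,\qquad E\,\partial_t^2\psi(t,b_0U)>0
\quad\text{for all }t\ge0.
\end{equation}
For the second statement, zero variance would make $\ell(\cdot,b_0U)$ constant on $\Y$
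w.p.1, and the first statement would then give $v=v_0$.

\paradot{Underestimation}
Suppose first that $\psi(t_0,\eta_1)>\psi(t_0,b_0u_0)$ for some $\eta_1\in\R$ and
$u_0\in[1-\delta,1]$. Put $\Delta=\eta_1-b_0u_0$. There is an interval
$\mathcal U\subseteq[1-\delta,1]$ of positive length on which
$\psi(t_0,b_0u+\Delta)>\psi(t_0,b_0u)$. Let $\xi$ be an independent Bernoulli variable
with mean $w\in(0,1)$, and set
\[
M=\max(1,|\Delta|/B),\qquad x=(U,\,M\xi\,1\{U\in\mathcal U\}),\qquad
\beta^0=(b_0,\Delta/M)\in\Theta_{\{1,2\}}.
\]
Then
\[
f_w(t):=tv+E\psi(t,x^\top\beta^0)=f(t,b_0)+wg(t),
\]
where $g$ is smooth, does not depend on $w$, and has $g(t_0)>0$. Take a compact
interval in $(0,\infty)$ around $t_0$ on which $g>0$. By \eqref{saddle}, $f_w$ is
strictly convex, and for small $w$ its derivative changes sign in this interval. At
the minimizer $t_w$ we therefore have $f_w(t_w)>f(t_w,b_0)\ge\phi^*$.

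The conditional distribution $q_{t_w,x^\top\beta^0}$ has mean loss $v$ at $\beta^0$ and
mean entropy $f_w(t_w)$. A slight increase of $t$ makes the mean loss smaller than $v$
and keeps the mean entropy above $\phi^*$. By Lemma \ref{lemRank}(b), there is
$\gamma>0$ such that for every sufficiently small $\alpha>0$, eventually
\begin{equation}\label{big}
\log\Rank_{\{1,2\}}(n(v-\alpha))\ge n(\phi^*+3\gamma).
\end{equation}
On the other hand, for each $b\in[-B,B]$ there is a $t$ with $f(t,b)<\phi^*+\gamma$. By
compactness, finitely many values of $t$ serve for all $b$. Hence \eqref{tilt} and
Lemma \ref{lemRank}(a) show that, for small $\alpha$, eventually
\begin{equation}\label{small}
\log\Rank_{\{1\}}(n(v+\alpha))\le n(\phi^*+2\gamma).
\end{equation}

Both bounds involve only the covariates. Now take $\beta^*=(\eta_*,\epsilon)$. The
function $\bL$ and its gradient are jointly continuous in $(\epsilon,\beta)$, and by
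strict convexity its minimizers $\beta_S$ are continuous in $\epsilon$. At
$\epsilon=0$ the following hold.
\begin{itemize}
\item $\beta_{\{1\}}=\beta_{\{1,2\}}=(\eta_*,0)$, and $\bL$ equals $v$ there.
\item The non-zero coordinate of $\beta_{\{2\}}$ has modulus at most $|\eta_*|<B$. It
minimizes a mixture of convex functions with minimizers $\eta_*U/M$.
\item $\partial_1\bL(0)$ is non-zero and free of $w$, while $\partial_2\bL(0)=O(w)$. We
may assume that $w$ was chosen so that $|\partial_2\bL(0)|<|\partial_1\bL(0)|$.
\end{itemize}
So for a small fixed $\epsilon\ne0$, (A2) holds, and both $L_{\{1\}}(\by)/n$ and
$L_{\{1,2\}}(\by)/n$ have limits in $(v-\alpha,v+\alpha)$. By \eqref{big} and
\eqref{small}, eventually $\LR_{\{1\}}\le\LR_{\{1,2\}}-\gamma n$. Lemma \ref{lemPath}
puts $\{1\}$ on the path and gives (A3) with $\lambda_n=0$. This is (i).

\paradot{Overestimation}
In the remaining case, $b_0u$ is a global maximizer of $\psi(t_0,\cdot)$ for every
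$u\in[1-\delta,1]$. This function is analytic, and it is not constant because $\ell$
is not a likelihood loss. Its maximizers thus form a discrete set, and so $b_0=0$. By
\eqref{saddle}, $v=-\partial_t\psi(t_0,0)$. As $v\notin\cE$, we have
$t_0\notin\mathcal T$. Together with $\partial_\eta\psi(t_0,0)=0$, this gives
$\partial_\eta^2\psi(t_0,0)<0$. The function
\[
\chi(s,u)=\{\psi(t_0,0)-\psi(t_0,su)\}/s^2
\]
therefore extends continuously to $s=0$, is non-negative, and has $E\chi(s,U)>0$ for
every $s$.

Take $x=(U,\zeta U)$ with an independent random sign $\zeta$, and $\beta^*=(\eta_*,0)$.
Then $\beta_{\{2\}}=0$ and (A2) holds. Apply the uniform law of large numbers to
$\chi(s,U_i)$, $|s|\le2B$, separately for the two values of $\zeta_i$. Eventually
\[
\Psi(t_0,\beta)\le\Psi(t_0,0)-cn\{(\beta_1+\beta_2)^2+(\beta_1-\beta_2)^2\}.
\]
This is \eqref{peak} with $\cM=\{0\}$ and $\beta^0=0$. Each $\ell'(y,\cdot)$ has at
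most one zero, so $E[U^2\ell'(y,\eta_*U)^2]>0$. The other conditions of Lemma
\ref{lemOver} are \eqref{saddle}. That lemma gives (A3) and (ii).

Finally, suppose that $\ell(y,0)=\ell_0$ for all $y$. Then
$-\partial_t\psi(t,0)=\ell_0$ for all $t$, so $\cE=\{\ell_0\}$. The second case would
give $v=\ell_0$, and so it cannot occur.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corLS}]
Let $J=(\min\Y,\max\Y)$, and let $P_\eta$ be the exponential tilt of the uniform
distribution which has mean $\eta$. Then (A1) holds. The variance $r(\eta)$ is positive
and tends to $0$ at the ends of $J$, and $r_u>0$, so \eqref{level} holds. Squared loss
is not a likelihood loss, since $\psi(t,\eta)\to-\infty$ as $\eta\to\infty$ for $t>0$.
Apply Theorem \ref{thmNeg} with $B>2\max_{y\in\Y}|y|$.

It remains to remove the cube. As $U\ge1/2$, the least squares coefficient of any
$\by'$ on $U$, over any subset of the observations, has modulus below $B$. So the
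constraint never binds for $\{1\}$. In case (ii) it does not bind for $\{1,2\}$
either, because $\beta_1+\beta_2$ and $\beta_1-\beta_2$ are fitted separately on two
subsets. In case (i), removing it can only increase $\Rank_{\{1,2\}}(L)$. The estimates
from the observed data used in the proof are eventually interior to the cube, and by
convexity they are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmPrice}]
Here $\bL(\beta)=1-2\beta^\top\beta^*+\|\beta\|^2$, so $\beta(\kappa)$ is obtained from
$\beta^*$ by soft thresholding. Lemma \ref{lemPath} with a small $\kappa>0$ shows that
$S_T$ is eventually on the path, and gives (A3). It also puts $\{1\}$ on the path
when $|\beta_1^*|>\max_{j\ge2}|\beta_j^*|$. In this proof $X_1,\dots,X_d$ denote the
coordinates of $x$. For $|m|\le1$ let
\[
I(m)=\log2-H\Big(\frac{1+m}2\Big)=\sup_s\{sm-\log\cosh s\}
=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}.
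\]
Then $m^2/2\le I(m)\le m^2\log2$ and $I'=\artanh$. Put $D_S=\log2-\LR_S/n$, so that
$\hat S$ maximizes $D_S$. Let $\Pi_S$ be the projection onto the design columns in
$S$. Then $L_S(\by')=n-\|\Pi_S\by'\|^2$ and $\|\Pi_S\by\|^2/n\to R_S^2$. Moreover,
$e^{-nD_S}$ is the probability that $\|\Pi_S\by'\|\ge\|\Pi_S\by\|$ when $\by'$ consists
of independent random signs.

We use three bounds, each valid w.p.1. First, let $u$ be a unit vector supported on
$S$, and let $m(x)\in[-1,1]$. Then
\begin{equation}\label{Dup}
E[m(x)\,u^\top x]>R_S\quad\Longrightarrow\quad\limsup_nD_S\le EI(m(x)).
\end{equation}
This is Lemma \ref{lemRank}(b) for the distribution with mean $m(x)$. Its mean loss at
$\beta=uE[m(x)u^\top x]$ is $1-\|\beta\|^2<1-R_S^2$. The other two bounds are
\begin{equation}\label{Dlow}
\liminf_nD_{\{1\}}\ge\sup_{s>0}\{s|\beta_1^*|-E\log\cosh(sX_1)\},\qquad
\liminf_nD_S\ge I(R_S).
\end{equation}
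The first is Chernoff's bound. For the second, take a $\delta$-net of the unit sphere
in the range of $\Pi_S$, of size bounded in $n$. Some point $e$ of the net has
$e^\top\by'\ge(1-\delta)\|\Pi_S\by'\|$. Concavity of $z\mapsto\log\cosh\sqrt z$ gives
$\sum_i\log\cosh(s\sqrt n\,e_i)\le n\log\cosh s$. Apply Chernoff's bound at each point
of the net, and let $\delta\to0$.

\paradot{Part (a)}
By independence, $m_S:=\sum_{j\in S}\beta_j^*X_j$ is the conditional mean of $y$ given
the covariates in $S$, so $|m_S|<1$. Let $u$ be a unit vector supported on $S$ with
$m_S=R_Su^\top x$. Then $E|u^\top x|>E[m_Su^\top x]=R_S$. Apply \eqref{Dup} to
$m=(1-\delta)m_S+\delta\,\mathrm{sign}(u^\top x)$ and let $\delta\to0$. This gives
\[
\limsup_nD_S\le EI(m_S)\le R_S^2\log2,
\qquad\text{whereas}\qquad\liminf_nD_{S_T}\ge R_{S_T}^2/2.
\]
So every $S$ with $R_S^2<R_{S_T}^2/(2\log2)$ is eventually beaten by $S_T$.

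\paradot{Part (b)}
Fix $0<c<2\log2-1$. Let $X_1=\pm w^{-1/2}$ with probability $w/2$ each, and $X_1=0$
otherwise. Let $X_2$ be an independent random sign, and put
$\beta^*=(\sqrt w(1-\sqrt w),\sqrt{cw})$. Then \eqref{ortho} holds, and
$\beta_1^*>\beta_2^*$ for small $w$. By \eqref{Dlow},
\[
\liminf_nD_{\{1\}}\ge wI(1-\sqrt w)\sim w\log2\qquad(w\to0).
\]
If $2\in S$, use \eqref{Dup} with $u^\top x=X_2$ and $m=sX_2$, where $s$ decreases to
$R_{S_T}$. This gives $\limsup_nD_S\le I(R_{S_T})\sim(1+c)w/2$. So for small $w$,
eventually $\hat S=\{1\}$. The ratio $R_{\{1\}}^2/R_{S_T}^2$ tends to $1/(1+c)$ as
$w\to0$, and $c$ can be arbitrarily close to $2\log2-1$.

\paradot{Part (c)}
Fix $\sqrt{1-\epsilon}<z_1<z_2<1$. Let $Z$ take each of the values $\pm z_1,\pm z_2$
with probability $(1-w)/4$, and the value $0$ with probability $w$. Put
$W=\artanh Z$. For $c>0$ and $d\ge2$ define
\[
\beta_1^*=cE[WZ],\qquad V=Z-c\beta_1^*W,\qquad
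\beta_2^*=\dots=\beta_d^*=\Big(\frac{E[VZ]}{d-1}\Big)^{1/2}.
\]
Let $\tilde x$ have coordinates $\tilde X_1=cW$ and
$\tilde X_j=V/\{(d-1)\beta_2^*\}$ for $j\ge2$.

We fix the constants at $w=0$. Take $c$ so small that $(\beta_1^*)^2<\epsilon$ and $V$
has the sign of $Z$. Then take $d$ so large that $\beta_2^*<\beta_1^*$. Since
$\artanh(z)/z$ is strictly increasing on $(0,1)$, the variables $V$ and $W$ are
linearly independent. So there is a function $g$ with $g(0)=0$,
$\beta_1^*E[g(Z)\tilde X_1]=-1$ and $\beta_2^*E[g(Z)\tilde X_2]=2$. The derivative of
$EI(Z+\tau g(Z))$ at $\tau=0$ is $E[g(Z)W]<0$. Hence for some $\tau,\gamma>0$, the
variable $m=Z+\tau g(Z)$ lies in $(-1,1)$ and
\begin{equation}\label{strict}
EI(m)<EI(Z)-\gamma,\qquad
\sum_{j\in S}\beta_j^*E[g(Z)\tilde X_j]>0\quad\text{for all non-empty }S\ne\{1\}.
\end{equation}
Keep $c,d,g,\tau,\gamma$ fixed. By continuity, all these strict inequalities persist
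for small $w>0$. Choose $w$ so that also $EZ^2>1-\epsilon$ and $\sqrt w/c<\gamma$.

By construction, $\tilde x^\top\beta^*=Z$ and $E[\tilde xZ]=\beta^*$. So
$\Sigma=E\tilde x\tilde x^\top$ satisfies $\Sigma\beta^*=\beta^*$. Both $\Sigma$ and
$\beta^*$ have positive entries. By the Perron--Frobenius theorem, $1$ is the largest
eigenvalue of $\Sigma$. Let $\zeta$ be a vector of $d$ independent random signs,
independent of $Z$, and set
\[
x=\tilde x+w^{-1/2}\,1\{Z=0\}\,(I_d-\Sigma)^{1/2}\zeta.
\]
Then \eqref{ortho} holds with $x^\top\beta^*=Z$. We have $R_{S_T}^2=EZ^2>1-\epsilon$
and $R_{\{1\}}^2<\epsilon$, and $\{1\}$ is eventually on the path.

Let $S\ne\{1\}$. Since $g(0)=0$, \eqref{strict} gives
$E[m\sum_{j\in S}\beta_j^*X_j]>R_S^2$. By \eqref{Dup},
$\limsup_nD_S<EI(Z)-\gamma$. For the model $\{1\}$, take $s=1/c$ in \eqref{Dlow}. We
have $\log\cosh z\le|z|$, and $E[|X_1|;Z=0]\le\sqrt w$ by the Cauchy--Schwarz
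inequality. Therefore
\[
\liminf_nD_{\{1\}}\ge E[WZ-\log\cosh W]-\frac{\sqrt w}c
=EI(Z)-\frac{\sqrt w}c>EI(Z)-\gamma.
\]
Hence $\hat S=\{1\}$ eventually.
\end{proof}

\end{document}
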